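# Backpropagation on Nine Linearly Independent Patterns Can Take a Time That Is a Tower of Exponentials in the Depth

Claude

*Autonomous unpublished manuscript*

Abstract—**Gori and Tesi argued that backpropagation (BP) reaches null cost on pyramidal networks with full-rank weight matrices when the patterns are linearly independent, and that wrongly saturated outputs only slow it down. This paper shows that the slowdown has no elementary bound, even among runs that converge. We fix nine binary patterns, the quadratic cost, and a fully connected tanh network of width eight with $L\ge4$ layers. We construct a cube of initial weights whose side, and a bound on whose entries, do not depend on $L$. From every point of this cube the gradient flow drives the cost to zero, but the learning time is a tower of exponentials of height $L$. The weight matrices keep full rank throughout the wait. The lower bound also holds for batch BP with learning rates at most one, and with height $L-1$ for any scalar learning rates that keep the updates short.**

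Index Terms—**Backpropagation, convergence time, linearly independent patterns, lower bounds, multilayered networks, saturation.**

## I. Introduction

CONDITIONS under which backpropagation (BP) [15] avoids local minima in nonlinear multilayered networks were given by Gori and Tesi [6]. Their Theorem 1 and Corollary 1 cover networks of any depth, provided that the widths do not increase toward the output, the weight matrices have full rank, and the patterns are linearly independent. Nguyen and Hein [11] later extended the underlying statement on stationary points to networks with one wide layer.

The targets in [6] are the asymptotic values of the squashing function. The gradient is therefore also small when an output saturates on the wrong side. Lemma 3 and Remark 3 of [6] argue that BP leaves such configurations, although slowly. No estimate of the delay is given, and it is natural to ask whether the result can be improved to include one, as the perceptron theorem does [13].

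The known obstacles related to depth are exponential. The backpropagated error can shrink geometrically with the number of layers [1], [7]. Shamir [16] proved that gradient descent needs $\exp(\Omega(L))$ iterations on linear networks of width one and depth $L$, and that this is nearly tight. Du *et al.* [4] constructed smooth objectives, which are not network costs, whose saddle points delay gradient descent for a time exponential in the dimension. A different kind of obstacle is computational hardness, which can coexist with a benign landscape [5].

Here we prove that, under the hypotheses of [6], the delay can be a tower of exponentials whose height is the depth. We use tanh neurons, the quadratic cost, and nine fixed patterns that a perceptron learns with at most 24 corrections. The initial weights range over a specially placed cube of fixed side. From all of them the gradient flow converges to null cost, and its learning time has upper and lower bounds of the same tower height. We know of no earlier lower bound for a fixed training set, fixed width, and bounded initial weights that is non-elementary in the depth. In one respect [16] is stronger: it applies to most standard random initializations, whereas our cube has probability exponentially small in $L$.

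Two earlier ideas enter the proof. Soudry *et al.* [17] showed that a single neuron trained on generic separable data follows a ray at logarithmic speed, with a bounded offset fixed by the dual coefficients of the support vectors. We impose this structure on every neuron of the network. The relation between adjacent layers is an asymptotic form of the balance laws of gradient flow [3], [18]. Our contribution is a fully connected configuration that keeps this structure at every depth while one pattern stays misclassified, together with a proof that this pattern is eventually learned.

Section II fixes the notation. Section III states the results, and Section IV describes the example behind them. Section V discusses their scope, and Section VI concludes. The proofs are in the Appendix.

## II. Learning in Deep Networks with BP

As in [6], a learning problem consists of a network, a learning environment, and a cost.

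- *Network $\mathcal N_L$.* There are nine inputs (layer $0$), eight neurons in each of the layers $1,\dots,L-1$, and one output neuron $o$ in layer $L\ge4$. Consecutive layers are fully connected. Let $X_l(t)$ be the vector of outputs of layer $l$ on pattern $t$, with a final entry $1$ appended. Neuron $i$ of layer $l$ has a weight vector $w_i$, whose last entry is the threshold, and computes
$$a_i(t)=w_i\cdot X_{l-1}(t),\qquad x_i(t)=f(a_i(t)),\qquad f=\tanh. \tag{1}$$
The weight from neuron $j$ to neuron $i$ is $w_{ij}$. The matrix $\mathcal W_l$ collects the weights from layer $l$ to layer $l+1$, without thresholds. The vector $w$ collects all weights and thresholds, and all of them are trained.

- *Learning Environment $\mathcal L_e$.* Let $\mathbf e_1,\dots,\mathbf e_9$ be the unit vectors of $R^9$. Patterns $t=1,\dots,8$ are called *regular* and have inputs $\mathbf e_t$. Their targets are $d(t)=1$ for $t\le4$ and $d(t)=-1$ for $5\le t\le8$. Pattern 9 has input $\mathbf e_1+\mathbf e_9$ and target $d(9)=1$.

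- *Cost Index.* We use
$$E=\sum_{t=1}^9E_t,\qquad E_t=\tfrac12\,(d(t)-x_o(t))^2. \tag{2}$$
The *margin* of pattern $t$ is $\mu_t=d(t)a_o(t)$. If $E<1/2$, all margins are positive, so all patterns are classified correctly.

Put $\delta_i(t)=-\partial E_t/\partial a_i(t)$. The BP equations are
$$\delta_o(t)=d(t)\psi(\mu_t),\qquad \delta_j(t)=f'(a_j(t))\sum_i w_{ij}\delta_i(t), \tag{3}$$
$$-\nabla_{w_i}E=\sum_t\delta_i(t)X_{l-1}(t), \tag{4}$$
where
$$\psi(\mu)=\frac{8e^{2\mu}}{(1+e^{2\mu})^3}=\frac{8e^{-4\mu}}{(1+e^{-2\mu})^3},\qquad f'(a)=\frac{4e^{-2|a|}}{(1+e^{-2|a|})^2}. \tag{5}$$

*Batch BP* with learning rates $\epsilon_k>0$ is the iteration
$$w^{(k+1)}=w^{(k)}-\epsilon_k\nabla E(w^{(k)}). \tag{6}$$
Its limit for small rates is the *gradient flow* $\dot w(\tau)=-\nabla E(w(\tau))$. The flow exists for all $\tau\ge0$, because $\int|\dot w|^2\,\mathrm d\tau\le E(w(0))$. Its *learning time* is
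$$\tau^*=\inf\{\tau:\ E(w(\tau))<1/2\}.$$
We write $|\cdot|$ for the Euclidean norm, and define towers by $\exp_0(x)=x$ and $\exp_{n+1}(x)=e^{\exp_n(x)}$.

## III. Bounds on the Learning Time

The network $\mathcal N_L$ is pyramidal in the sense of [6], and the nine inputs are linearly independent. The remaining hypothesis of Corollary 1 of [6] is that $\mathcal W_1,\dots,\mathcal W_{L-1}$ have full rank. Part 3 of the following theorem supplies it up to the learning time.

**Theorem 1:** There is an absolute constant $B$ with the following property. For every $L\ge4$ there is a cube
$$\mathcal Q_L=\{w:\ \|w-w^0\|_\infty\le1/B\},\qquad \|w^0\|_\infty\le2B,$$
such that every gradient flow for $\mathcal N_L$, $\mathcal L_e$, and (2) that starts in $\mathcal Q_L$ behaves as follows.

1) The cost tends to zero.
2) Pattern 9 is misclassified for all $\tau\le\exp_L(B)$, and
$$\exp_L(B)\le\tau^*\le\exp_L(4B).$$
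3) On $[0,\tau^*]$, all singular values of $\mathcal W_1,\dots,\mathcal W_{L-1}$ are at least $1$.
4) At any time in $[0,\tau^*]$, adding $2B$ to two weights of the first layer would give $E<1/2$. Yet the path followed on $[0,\tau^*]$ has length at least $\exp_{L-1}(B)$.

*Proof:* Given in the Appendix. □

Parts 3 and 4 exclude the usual explanations of a plateau. At a stationary point, linear independence forces all first-layer deltas to vanish. If the matrices had full rank, (3) would then give $\delta_o(t)=0$, which is impossible. This is the argument of [6]. By part 3, the path therefore stays at distance at least $1$ from every stationary point up to time $\tau^*$. By part 4, the task does not require large weights either, since a solution lies at bounded distance from the start.

For a single neuron, enlarging the learning rate as the gradient shrinks gives an exponential speedup [10]. The next theorem shows that, as long as the updates stay short, this can remove at most one level of the tower.

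**Theorem 2:** There is an absolute constant $\kappa>0$ such that the following holds, with $B$ and $\mathcal Q_L$ as in Theorem 1. Run (6) from any point of $\mathcal Q_L$, with positive scalar learning rates that may be chosen adaptively.

1) If all $\epsilon_k\le1$, then pattern 9 is misclassified at every iteration $k\le\exp_L(B)$.
2) If all updates satisfy $|w^{(k+1)}-w^{(k)}|\le\kappa$, then pattern 9 is misclassified at every iteration $k\le\exp_{L-1}(B)$.

*Proof:* Given in the Appendix. □

A function is *elementarily bounded* if it is dominated by a tower of fixed height in the sum of its arguments.

**Corollary 1:** Let the initial weights be independent centered Gaussian variables with a fixed positive variance. There is $\gamma>0$, depending only on the variance, such that all conclusions of Theorem 1 hold with probability at least $\gamma^L$. Hence no elementarily bounded $G$ satisfies
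$$\Pr\{G(L,1/p)<\tau^*<\infty\}\le p\qquad\text{for all }L\ge4,\ 0<p<1.$$

*Proof:* There are fewer than $72L$ weights. Each falls in its interval of $\mathcal Q_L$ with probability bounded below independently of $L$. For the last claim, take $p=\gamma^L/2$ and let $L$ grow. □

## IV. The Example

Take Sylvester's Hadamard matrix of order eight. One of its columns is constant, and one is $(d(1),\dots,d(8))$. Let $\phi(t)\in\{\pm1\}^6$ be row $t$ of the other six columns. The vectors $\phi(t)$ sum to zero over each class, and
$$\phi(i)\cdot\phi(t)=\begin{cases}6,&i=t,\\-2,&i\ne t,\ d(i)=d(t),\\0,&d(i)\ne d(t).\end{cases} \tag{7}$$

There are three kinds of hidden neurons.

- In layers $1,\dots,L-2$, neurons $1,\dots,6$ are *code neurons*. They carry $\phi(t)$ upward.
- In the same layers, neurons 7 and 8 are *flags*. They are close to $+1$ on all regular patterns.
- In layer $L-1$, neuron $i$ is a *detector* of the regular pattern $i$.

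Table I gives each neuron a direction $u_i$ and, for each regular pattern, an intended sign $s_i(t)$ and a coefficient $\alpha_i(t)\ge0$. Thresholds follow the semicolon.

**TABLE I. Signs, Directions, and Coefficients**

| Neuron | Layer | $s_i(t)$ | $u_i$ | $\alpha_i(t)$ |
|---|---|---|---|---|
| code $i$ | $1$ | $\phi_i(t)$ | $(\phi_i(1),\dots,\phi_i(8),0;\,0)$ | $1$ |
| flag | $1$ | $1$ | $\frac19(1,\dots,1,0;\,8)$ | $1/9$ |
| code $i$ | $2,\dots,L-2$ | $\phi_i(t)$ | the $i$th unit vector | $1/8$ |
| flag | $2,\dots,L-2$ | $1$ | $\frac13(0,\dots,0,1,1;\,1)$ | $1/24$ |
| detector $i$ | $L-1$ | $1$ if $t=i$, else $-1$ | $\frac13(\phi(i),-1,-1;\,-1)$ | $1/3$ if $t=i$; $1/6$ if $d(t)\ne d(i)$; else $0$ |
| output | $L$ | $d(t)$ | $\frac12(d(1),\dots,d(8);\,0)$ | $1/4$ |

Let $S_l(t)$ be the vector of intended signs of layer $l$ with a $1$ appended, and let $S_0(t)=X_0(t)$. The *support* of neuron $i$ is $P_i=\{t\le8:\alpha_i(t)>0\}$. By (7) and the orthogonality of the columns, every neuron $i$ of layer $l$ satisfies, for regular $t$,
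$$s_i(t)\,u_i\cdot S_{l-1}(t)=\begin{cases}1,&t\in P_i,\\5/3,&t\notin P_i,\end{cases} \tag{8}$$
$$u_i=\sum_{t\in P_i}\alpha_i(t)s_i(t)S_{l-1}(t). \tag{9}$$
These are the optimality conditions of a maximum-margin separator.

The backward step must also reinforce the intended signs. For a hidden neuron $j$ and $t\in P_j$, put
$$\rho_j(t)=s_j(t)\sum_i u_{ij}s_i(t)\alpha_i(t),$$
where $i$ runs over the next layer. All these numbers are positive:

- For a detector, $\rho_j(t)=s_j(t)d(j)d(t)/8=1/8$.
- In layer $L-2$, a code neuron has $\rho_j(t)=\frac13\cdot\frac13=\frac19$, because $\phi$ sums to zero over the opposite class. A flag has $\rho_j(t)=-\frac13(\frac13-\frac46)=\frac19$.
- In the lower layers, $\rho_j(t)$ is $1/8$ for code neurons and $1/36$ for flags.

Next we choose offsets $v_j$ such that
$$\rho_j(t)\exp\big(-2s_j(t)\,v_j\cdot S_{l-1}(t)\big)=\alpha_j(t),\qquad t\in P_j. \tag{10}$$
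For code neurons and flags, $\rho_j/\alpha_j$ does not depend on $t$, and we take $v_j=\frac12\ln(\rho_j/\alpha_j)\,u_j$. In layers $2,\dots,L-2$, we then add $z=(0,\dots,0,1,-1;0)$ to $v_7$ and subtract it from $v_8$. This preserves (10) and serves only to give full rank. For detector $j$ we take
$$v_j=\Big(\tfrac1{12}\ln\tfrac9{32}\cdot\phi(j),\ d(j),\ -d(j);\ \tfrac12\ln\tfrac43\Big),$$
which satisfies (10) by (7). For the output we take $v_o=0$. Only finitely many different vectors $u_i,v_i$ occur as $L$ varies.

Finally, let $b_i=-2B(\mathbf e_9;0)$ for the two flags of layer 1, and $b_i=0$ for all other neurons. The center of the cube is
$$w_i^0=Bu_i+v_i+b_i. \tag{11}$$
The term $b_i$ affects pattern 9 only.

Informally, learning proceeds as follows. Pattern 9 has the code of pattern 1, but its flags are near $-1$ in every layer. This turns on the four detectors of the opposite class. If the regular patterns have margin $m$, pattern 9 has margin about $-3m$. By (5), its delta is of order $e^{-6m}$, against $e^{-4m}$ for the others, so the gradient all but ignores it.

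The regular patterns move each layer $l$ along its directions $u_i$, so that the factor $B$ of $u_i$ in (11) becomes a growing scale $m_l$. Once the layers are in motion, $m_L\approx\frac14\ln\tau$ and $m_l\approx\ln m_{l+1}$. The flags of pattern 9 change sign when $m_1$ reaches about $2B$. Doubling $m_1$ thus costs one exponential per layer.

## V. Discussion

Lemma 3 of [6] compares a term of order $f'$, due to the mismatched pattern, with terms of order $f'^2$, due to the matched ones, and treats the first as dominant. This is justified when the activations have similar magnitudes. In our example the mismatched activation is three times as large as the others, and the comparison is reversed. For this reason we prove convergence directly and do not take it from [6].

The escape also comes from a different source than that lemma suggests. Until the very end, the misclassified pattern contributes almost nothing to its own correction. It is released because the first layer keeps enlarging its margins on patterns that were correct from the start.

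The scope of the results is as follows. The constant $B$ is absolute, but we have not computed it. The initial weights are special, and we make no claim about typical small random weights. Convergence is proved for the flow, while Theorem 2 gives only lower bounds for the iteration (6). Momentum, pattern mode, and separate learning rates for different weights are not covered. Neither is the cross-entropy cost, whose output delta does not vanish under wrong saturation.

## VI. Conclusions

Linear independence, pyramidal shape, and full rank exclude stationary points, but they give no elementary bound on the learning time of tanh networks with quadratic cost. This remains true for one training set of nine patterns, width eight, and bounded initial weights, and for runs that converge from a whole cube of fixed side. It remains open whether a fixed training set can produce such a delay with probability bounded away from zero under a standard random initialization.

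## Appendix

The proof compares the weights with a reference path governed by $L$ scalar clocks. Lemma 1 describes the clocks. Lemma 2 computes the gradient due to the regular patterns near the reference path. Lemma 3 shows that the weights stay near it if the accumulated effect of pattern 9 is small. Lemmas 4 and 5 bound that effect, including the period in which pattern 9 changes side. Lemma 6 gives convergence once the cost is below $1/2$.

*Constants.* The letters $C,c$ and the symbol $O(\cdot)$ refer to positive constants that do not depend on $B$, $L$, the layer, or the path. We take $B$ large in terms of these constants.

For neuron $i$ of layer $l$, let $V_i$ be the span of $\{S_{l-1}(t):t\in P_i\}$, and let
$$H_i=\beta_i\sum_{t\in P_i}\alpha_i(t)S_{l-1}(t)S_{l-1}(t)^{\top},$$
where $\beta_i=2$ for hidden neurons and $\beta_o=4$. The matrix $H_i$ is positive definite on $V_i$ and vanishes on $V_i^\perp$. Only finitely many such matrices occur. We fix $c_0>0$ and $0<\kappa\le1/10$ so that all their nonzero eigenvalues lie in $[c_0,1/\kappa]$.

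*Paths and clocks.* For batch BP, put $\tau_k=\epsilon_0+\dots+\epsilon_{k-1}$, interpolate the iterates linearly, and let $\bar\tau=\tau_k$ on $[\tau_k,\tau_{k+1})$. For the flow, let $\bar\tau=\tau$. In both cases $\dot w(\tau)=-\nabla E(w(\bar\tau))$. The clocks $m=(m_1,\dots,m_L)$ are defined by $m_l(0)=B$ and $\dot m_l(\tau)=r_l(m(\bar\tau))$, where
$$r_L=32e^{-4m_L},\qquad r_l=\lambda_lr_{l+1},\qquad\lambda_l=4m_{l+1}e^{-2m_l}. \tag{12}$$
A step of batch BP is *short* if $\epsilon_kr_L\le\kappa$. Integrands along a path are always evaluated at $\bar\tau$. In particular, $\mathrm dm_l=r_l\,\mathrm d\tau=\lambda_l\,\mathrm dm_{l+1}$.

**Lemma 1:** Along the flow, and along batch BP as long as the steps are short, the following hold for $1\le l<L$.

a) $B\le m_l\le m_{l+1}\le e^{m_l}$ and $\lambda_l\le4e^{-B}$.

b) $\int e^{-5m_l/4}\,\mathrm dm_{l+1}\le Ce^{-B/4}$.

c) If $m_1\ge3B/2$, then $m_{l+1}\ge e^{m_l}/4$, $m_L\ge2\exp_{L-1}(B)$, and $\tau>\exp_L(B)$.

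d) For the flow, $m_1\le3B$ implies $\tau\le\exp_L(4B)$.

*Proof:* We first show that
$$2(m_{l+1}^2-B^2)\le e^{2m_l}-e^{2B}\le8(m_{l+1}^2-B^2). \tag{13}$$
For the flow, (12) shows that the middle term equals $4(m_{l+1}^2-B^2)$. Whenever (13) holds, we have
$$e^{2m_l}\ge\tfrac12e^{2B}+2m_{l+1}^2, \tag{14}$$
so $m_{l+1}\le e^{m_l}$ and $\lambda_l\le4e^{-m_l}\le1$.

Now suppose that (13) holds for all $l$ at the start of a short step. Then no clock moves by more than $\kappa$ during the step. The derivative of $e^{2m_l}$ with respect to $m_{l+1}^2$ therefore lies in $[4B/(B+\kappa),\,4e^{2\kappa}]\subset[2,8]$, and (13) is preserved. This proves (13) and a).

By (14), $e^{m_l}\ge(e^B+m_{l+1})/2$. Evaluation at $\bar\tau$ instead of $\tau$ changes the integrand in b) by a bounded factor. The integral is thus at most $C\int_0^\infty(e^B+x)^{-5/4}\mathrm dx\le Ce^{-B/4}$.

If $m_1\ge3B/2$, the right side of (13) gives $m_{l+1}\ge e^{m_l}/4\ge e^{m_l-2}+2$. Hence $m_L\ge\exp_{L-1}(3B/2-2)\ge2\exp_{L-1}(B)$. The time derivative of $e^{4m_L}$ is $128$ for the flow and at most $256$ during short steps. So $\tau\ge(e^{4m_L}-e^{4B})/256>\exp_L(B)$, which proves c).

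Finally, if $m_1\le3B$, then a) gives $4m_L\le4\exp_{L-1}(3B)\le\exp_{L-1}(4B)$. Since $\tau\le e^{4m_L}$ for the flow, d) follows. □

*The tube.* For neuron $i$ of layer $l$, define the deviation $\xi_i$ by
$$w_i=m_lu_i+v_i+b_i+\xi_i,$$
and let $\xi_i^\parallel,\xi_i^\perp$ be its components in $V_i$ and $V_i^\perp$. A state $(w,m)$, with clocks as in Lemma 1, is *in the tube* if
$$m_l^{1/2}|\xi_i^\parallel|\le1,\qquad B^{1/2}|\xi_i^\perp|\le1\qquad\text{for all neurons }i. \tag{15}$$
At a starting point in $\mathcal Q_L$ we have $|\xi_i|\le\sqrt{10}/B$, so both left sides are at most $1/4$.

To measure the error in the backward step, put
$$\eta_l=\max\big|\delta_i(t)/r_l-s_i(t)\alpha_i(t)\big|,$$
where the maximum is over the neurons of layer $l$ and the regular patterns. We set $\eta_{L+1}=0$ and $m_0=\infty$. We never assume that $\eta_l$ is small.

**Lemma 2:** In the tube, every regular pattern has margin $m_L+O(1)$, and
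$$\eta_l\le C(m_l^{-1/2}+\eta_{l+1}). \tag{16}$$
For neuron $i$ of layer $l$ and $t\in P_i$,
$$\frac{\delta_i(t)}{r_l}=\alpha_i(t)\big(s_i(t)-\beta_i\,\xi_i^\parallel\cdot S_{l-1}(t)\big)+O(m_l^{-1})+O(\eta_{l+1}). \tag{17}$$
Moreover,
$$\sum_{t\le8}\delta_i(t)X_{l-1}(t)=r_l\,(u_i-H_i\xi_i+p_i+q_i), \tag{18}$$
where $p_i\in V_i$, $|p_i|\le C/m_l$, and $|q_i|\le C(\eta_{l+1}+e^{-m_l}+e^{-2m_{l-1}})$.

*Proof:* We claim that, for regular $t$,
$$a_i(t)=w_i\cdot S_{l-1}(t)+O(m_l^{-1}),\qquad|X_l(t)-S_l(t)|\le Ce^{-2m_l}. \tag{19}$$
The first relation is exact in layer 1, where also $b_i\cdot S_0(t)=0$. Suppose that its error is at most $1$ in layer $l$. Then (8) gives $s_i(t)a_i(t)\ge m_l-C$, which yields the second relation. The error of the first relation in layer $l+1$ is then at most $Cm_{l+1}e^{-2m_l}\le C/m_{l+1}\le1$, by Lemma 1a. Thus the constants do not grow with $l$, and (19) holds. The statement on margins follows.

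Let $t\in P_i$ and write $S=S_{l-1}(t)$. Then $\xi_i\cdot S=\xi_i^\parallel\cdot S=O(m_l^{-1/2})$. For the output neuron, (5), (8), and (19) give
$$\psi(\mu_t)=8e^{-4m_L}\big(1-4d(t)\,\xi_o^\parallel\cdot S+O(m_L^{-1})\big),$$
which is (17). For a hidden neuron $j$ and $t\in P_j$, they give
$$f'(a_j(t))=4e^{-2m_l}e^{-2s_j(t)v_j\cdot S}\big(1-2s_j(t)\,\xi_j^\parallel\cdot S+O(m_l^{-1})\big).$$
Since $w_{ij}=m_{l+1}u_{ij}+O(1)$, we also have
$$\sum_iw_{ij}\delta_i(t)=m_{l+1}r_{l+1}\big(s_j(t)\rho_j(t)+O(m_{l+1}^{-1})+O(\eta_{l+1})\big).$$
Multiplying these expressions and using (10) and (12) proves (17).

For regular $t\notin P_j$, (8) gives $f'(a_j(t))\le Ce^{-3m_l}$, so
$$|\delta_j(t)|\le Cr_le^{-m_l}(1+\eta_{l+1}).$$
Together with (17), this proves (16).

To obtain (18), multiply (17) by $S_{l-1}(t)$, sum over $P_i$, and use (9). The $O(m_l^{-1})$ terms multiply vectors of $V_i$ and form $p_i$. The vector $q_i$ collects the $O(\eta_{l+1})$ terms, the patterns outside $P_i$, and the differences $X_{l-1}(t)-S_{l-1}(t)$. □

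The effect of pattern 9 up to time $\sigma$ is measured by
$$F_l=\int_0^\sigma m_l^{1/2}\Delta_l\,\mathrm d\tau,\qquad\Delta_l=\max_{i\text{ in layer }l}|\delta_i(9)|.$$

**Lemma 3:** Consider a path from $\mathcal Q_L$ whose state at $\bar\tau$ is in the tube for all $\tau<\sigma$. For batch BP, assume that $\sigma$ is an update time and that all earlier steps are short. Then, for all $l$,
$$I_l:=\int_0^\sigma m_l^{1/2}\eta_{l+1}r_l\,\mathrm d\tau\le Ce^{-B/4}. \tag{20}$$
If in addition $F_l\le1/B$ for all $l$, then the left sides of (15) are at most $1/2$ at time $\sigma$.

*Proof:* We have $I_L=0$. For $l<L$, (16) gives
$$I_l\le C\int\lambda_lm_l^{1/2}\big(m_{l+1}^{-1/2}+\eta_{l+2}\big)\,\mathrm dm_{l+1}.$$
By Lemma 1a,
$$\lambda_lm_l^{1/2}m_{l+1}^{-1/2}\le4m_l^{1/2}e^{-3m_l/2}\le e^{-5m_l/4},\qquad\lambda_lm_l^{1/2}\le4e^{-B}m_{l+1}^{1/2}.$$
Lemma 1b now gives $I_l\le Ce^{-B/4}+Ce^{-B}I_{l+1}$. The coefficient of $I_{l+1}$ is at most $1/2$ for large $B$, so (20) holds uniformly in the depth.

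Put $g_i=r_lq_i+\delta_i(9)X_{l-1}(9)$. By (4) and (18),
$$\dot\xi_i=r_l(-H_i\xi_i+p_i)+g_i, \tag{21}$$
with the right side evaluated at $\bar\tau$. We integrate the three terms bounding $|q_i|$ against $m_l^{1/2}\mathrm dm_l$. The first gives $I_l$. The second gives at most $C\int_B^\infty x^{1/2}e^{-x}\mathrm dx$. The third is covered by Lemma 1b, since $m_l^{1/2}e^{-2m_{l-1}}\le e^{-3m_{l-1}/2}$. With $F_l\le1/B$, we get
$$\int_0^\sigma m_l^{1/2}|g_i|\,\mathrm d\tau\le C/B. \tag{22}$$
In (21), only $g_i$ has a component in $V_i^\perp$. Hence $B^{1/2}|\xi_i^\perp|\le1/4+C/B\le1/2$.

Let $Z=m_l^{1/2}|\xi_i^\parallel|$. Along the flow, almost everywhere,
$$\dot Z\le r_l\Big(-c_0Z+\frac Z{2m_l}+\frac C{m_l^{1/2}}\Big)+m_l^{1/2}|g_i|\le\frac{c_0r_l}2\Big(\frac14-Z\Big)+m_l^{1/2}|g_i|.$$
In a short step, put $\theta=\epsilon_kr_l\le\kappa$. The matrix $I-\theta H_i$ has norm at most $1-c_0\theta$ on $V_i$, and $m_l^{1/2}$ grows by a factor of at most $1+\theta/(2m_l)$. So
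$$Z_{\rm new}\le\Big(1-\frac{c_0\theta}2\Big)Z+\frac{c_0\theta}2\cdot\frac14+2\epsilon_km_l^{1/2}|g_i|.$$
In both cases, $\max(Z,1/4)$ increases by at most twice the integral in (22). Thus $Z\le1/2$ at time $\sigma$. □

We turn to pattern 9. A state is *dormant* if $\mu_9\le-\frac52m_L$, and *active* if $-\frac52m_L<\mu_9\le\frac12m_L$. The *carriers* are the flags and the detectors $5,\dots,8$. For $1\le l\le L-2$, define from the two flags of layer $l$
$$\pi_l=\tfrac13\big(x_7(9)+x_8(9)+1\big)\in(-\tfrac13,1).$$
Put $A_1=m_1-2B$, and $A_l=m_l\pi_{l-1}$ for $2\le l\le L-1$.

**Lemma 4:** The following hold in the tube.

a) Every hidden neuron $i$ of layer $l$ that is not a carrier has $|a_i(9)|\ge m_l/4-C$.

b) If $m_1\le3B/2$, the same bound holds for the carriers, and the state is dormant.

c) If $m_1\ge3B$, then $\mu_9>m_L/2$. For any $m_1$, the same inequality holds after the terms $b_i$ are removed from the weights.

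d) In an active state, $|A_l|\le C$ for all $l$, and $|a_i(9)|\le C$ for all carriers.

*Proof:* In layers $l\ge2$ we have $a_i(9)=m_lu_i\cdot X_{l-1}(9)+O(1)$. The directions of the code neurons give weight zero to the flags and to input 9. The induction used for (19) therefore shows that code neuron $i$ of layer $l$ has $a_i(9)=m_l\phi_i(1)+O(1)$. The flags of layer $l$ have activation $A_l+O(1)$. By (7), the detectors have
$$a_i(9)=O(1)+\begin{cases}m_{L-1}(2-\pi_{L-2}),&i=1,\\-m_{L-1}(\frac23+\pi_{L-2}),&i=2,3,4,\\-A_{L-1},&i=5,\dots,8.\end{cases}$$
This proves a). It also shows that detector 1 is close to $+1$ and detectors 2, 3, 4 are close to $-1$. For large $B$ we obtain
$$\Big|\frac{\mu_9}{m_L}+1+\frac12\sum_{i=5}^8x_i(9)\Big|\le\frac1{10}, \tag{23}$$
where the sum is over detectors.

Choose an absolute constant $K$ such that $|A_l|\ge K$ forces each carrier of layer $l$ to be within $1/10$ of its limiting value. That value is $\operatorname{sign}A_l$ for a flag and $-\operatorname{sign}A_l$ for a detector. Take $B\ge4K$.

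If $A_l\le-K$ and $l\le L-2$, then $\pi_l\le-1/4$, so $A_{l+1}\le-m_{l+1}/4\le-K$. This propagates to layer $L-1$, and there $A_{L-1}\le-K$ gives $\mu_9\le-2.7m_L$ by (23). In the same way, $A_l\ge K$ for some $l$ gives $\mu_9\ge0.7m_L$. This proves d).

If $m_1\le3B/2$, then $A_1\le-m_1/4\le-K$, and b) follows. If $m_1\ge3B$, then $A_1\ge B\ge K$. Removing the $b_i$ replaces $A_1$ by $m_1\ge B$ in the same computation. This proves c). □

**Lemma 5:** Assume the first two sentences of Lemma 3. Suppose that the states at the times $\bar\tau$, $\tau<\sigma$, are all dormant, or that the path is the flow and each of them is dormant or active. Then $F_l\le1/B$ for all $l$.

*Proof:* We treat the two kinds of states separately.

*Dormant states.* By (5), $\Delta_L\le8e^{-5m_L}$. Let $f'_n$ be the largest value of $f'(a_i(9))$ in layer $n$. By (3), for $l<L$,
$$\Delta_l\le Cm_L\Delta_L\prod_{n=l+1}^{L-1}(Cm_nf'_n).$$
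If $m_1\le3B/2$, Lemma 4 gives $f'_n\le Ce^{-m_n/2}$, so every factor of the product is at most $1$. Otherwise, Lemma 1c gives $m_{n+1}\ge Cm_n^2$, and induction gives $\prod_{n=2}^L(Cm_n)\le m_L^2$. In both cases,
$$\Delta_l\le m_L^2\Delta_L\le m_L^2e^{-m_L}r_L\qquad(1\le l\le L).$$
Therefore
$$\int_{\rm dormant}m_l^{1/2}\Delta_l\,\mathrm d\tau\le C\int_B^\infty x^{5/2}e^{-x}\,\mathrm dx\le e^{-B/2}. \tag{24}$$

*Active states.* By Lemma 4, $3B/2<m_1<3B$. On pattern 9, the carriers have $f'\ge c$, and the other hidden neurons have $f'\le Ce^{-B/2}$. Let $\Gamma_l$ be the sum of $|\delta_i(9)|$ over the carriers of layer $l$, and let $\Gamma_L=\delta_o(9)>0$. We prove by downward induction on $l<L$ that:

- $\delta_i(9)$ is negative for the detectors $5,\dots,8$ and positive for the flags;
- $\Gamma_l\ge cm_{l+1}\Gamma_{l+1}$;
- every other neuron of layer $l$ has $|\delta_i(9)|\le\Gamma_l/B$.

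For $l=L-1$, all three claims follow from
$$\delta_i(9)=f'(a_i(9))\big(m_Ld(i)/2+O(1)\big)\Gamma_L.$$
Suppose they hold in layer $l+1$, and let $j$ be a flag of layer $l$. Table I shows that $u_{ij}\delta_i(9)=|\delta_i(9)|/3$ for each carrier $i$ of layer $l+1$. Hence
$$\sum_iw_{ij}\delta_i(9)=m_{l+1}\Gamma_{l+1}\big(\tfrac13+O(1/B)\big),$$
and $\delta_j(9)\ge cm_{l+1}\Gamma_{l+1}$. A code neuron $j$ has $|\delta_j(9)|\le Ce^{-B/2}m_{l+1}\Gamma_{l+1}\le\Gamma_l/B$. This completes the induction.

Since $cm_l\ge m_l^{1/2}\ge1$, we have $m_l^{1/2}\Delta_l\le\Gamma_1$ for $l\ge2$. Including the first layer,
$$m_l^{1/2}\Delta_l\le(3B)^{1/2}\,\Gamma_1\qquad(1\le l\le L). \tag{25}$$

It remains to integrate $\Gamma_1$ over the active times. For a flag $j$ of layer 1, the flow gives
$$\dot a_j(9)=3\delta_j(9)+2\delta_j(1)+\sum_{t=2}^8\delta_j(t).$$
For regular $t$, the leading term of (17) is positive, so $\delta_j(t)\ge-Cr_1\eta_2$. Since $3\dot\pi_1=\sum_{j=7,8}f'(a_j(9))\,\dot a_j(9)$, it follows that
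$$\dot\pi_1\ge c\,\Gamma_1\mathbf 1_{\rm active}-Cr_1\eta_2-C\Delta_1\mathbf 1_{\rm dormant}.$$
At every active time, Lemmas 4d and 1c give $|\pi_1|=|A_2|/m_2\le Ce^{-B}$. Integrate the last display between any two active times and apply (20) and (24). Taking the supremum over such pairs gives
$$\int_{\rm active}\Gamma_1\,\mathrm d\tau\le Ce^{-B/4}.$$
With (24) and (25), this yields $F_l\le e^{-B/2}+CB^{1/2}e^{-B/4}\le1/B$. □

The last lemma uses only the linearity of $a_o$ in $w_o$. Arguments of this kind are standard for homogeneous models [9].

**Lemma 6:** If the gradient flow reaches a point with $E<1/2$, then $E\to0$.

*Proof:* The cost does not increase, so from then on all margins exceed some $\mu_0>0$. Put
$$R=\sum_t\mu_t\psi(\mu_t)=-w_o\cdot\nabla_{w_o}E.$$
The time derivative of $|w_o|^2$ is $2R$, which is bounded. So $|w_o|^2$ grows at most linearly. If $E$ had a positive limit, the smallest margin would stay in a compact subset of $(0,\infty)$, and $R$ would be bounded away from zero. Then
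$$-\dot E\ge|\nabla_{w_o}E|^2\ge R^2/|w_o|^2$$
would have a divergent integral, contradicting $E\ge0$. □

**Proof of Theorem 1:** Take $w^0$ from (11). For large $B$, $\|w^0\|_\infty\le2B$. Let $\sigma$ be the supremum of the times up to which the flow stays in the tube with $\mu_9\le m_L/2$. The initial state is dormant and satisfies (15) strictly, so $\sigma>0$. By Lemma 4c, $m_1<3B$ before $\sigma$. Lemma 1d then gives $\sigma\le\exp_L(4B)$.

By Lemmas 5 and 3, the inequalities (15) are strict at $\sigma$. Continuity therefore forces $\mu_9=m_L/2$ at that time. With Lemma 2, all nine margins are then at least $B/2$, so $E\le18e^{-2B}<1/2$. Hence $\tau^*\le\sigma$, and Lemma 6 gives part 1.

At time $\tau^*$ we have $\mu_9\ge0$, so the state is not dormant. By Lemma 4b, $m_1>3B/2$, and by Lemma 1c, $\tau^*>\exp_L(B)$. For $\tau\le\exp_L(B)$, Lemma 1c gives $m_1<3B/2$, so the state is dormant and pattern 9 is misclassified. This proves part 2.

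For part 3, first set all $\xi_i$ to zero. The matrix entering a layer $2\le l\le L-1$ maps the orthonormal basis $\mathbf e_1,\dots,\mathbf e_6,(\mathbf e_7\pm\mathbf e_8)/\sqrt2$ of $R^8$ to orthogonal vectors. Their lengths are its singular values:

- for $l\le L-2$, they are $m_l+O(1)$ (six times), $\frac23m_l+O(1)$, and $2$;
- for $l=L-1$, they are $\frac{\sqrt8}3m_l+O(1)$ (six times), $\frac43m_l$, and $4$.

The output row has length $\sqrt2\,m_L$. In the tube, the deviations change each matrix by $O(B^{-1/2})$ in norm, which proves part 3.

For part 4, adding $2B$ to the two weights from input 9 to the first-layer flags removes the terms $b_i$. The regular margins do not change, and Lemma 4c gives $\mu_9>B/2$. Thus $E<1/2$. Finally, by Lemma 1c,
$$|w_o(\tau^*)-w_o(0)|\ge\sqrt2\,(m_L(\tau^*)-B)-1\ge\exp_{L-1}(B).\qquad\square$$

**Proof of Theorem 2:** Suppose that the iterates $0,\dots,k$ are in the tube with $m_1\le3B/2$, and that the steps between them are short. By Lemma 4b, these iterates are dormant. We check that the next step is short.

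In case 1, $\epsilon_kr_L\le32e^{-4B}\le\kappa$. In case 2, (18) and the bound $\Delta_L\le8e^{-5m_L}$ give
$$|\nabla E|\ge|\nabla_{w_o}E|\ge r_L\big(\sqrt2-O(B^{-1/2})\big)\ge r_L,$$
so again $\epsilon_kr_L\le\kappa$.

Lemmas 5 and 3 now place iterate $k+1$ in the tube. By induction, pattern 9 is misclassified at all iterations before the first index $k^*$ with $m_1>3B/2$. If there is no such index, we are done. Otherwise Lemma 1c applies at $k^*$. In case 1, $k^*\ge\tau_{k^*}>\exp_L(B)$. In case 2, each step raises $m_L$ by at most $\kappa$, so $k^*\ge(m_L-B)/\kappa>\exp_{L-1}(B)$. □
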